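# Subexponential Game Trees for 2p0s Differential Games with One-Sided Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-player zero-sum (2p0s) differential game in which one player (P1) knows which of $I$ payoffs is in force and the other (P2) does not. Ghimire, Zhang, Xu and Ren showed that with $K$ time steps, the players can approach equilibrium on game trees with $I^K$ and $(I+1)^K$ leaves. Under the same assumptions, we prove that trees subexponential in $K$ suffice. Each player has a strategy with loss $O(K^{-1/2})$ that uses two action prototypes at $K^{1-1/(D+2)+o(1)}$ stages and one prototype at all other stages. Here $D$ counts the action coordinates through which the players interact, and is at most the smaller action dimension. For type-independent running costs the bound does not depend on $I$. We also prove matching lower bounds for both players and every $D$: the worst-case game-tree complexity at accuracy $\varepsilon$ is $\exp(\varepsilon^{-(2D+2)/(D+2)+o(1)})$. For exact solutions of the discretized game, we reduce P2's $I+1$ prototypes to the optimal number $I$.

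## 1 Introduction

The cost of solving an imperfect-information game is largely set by the size of its tree. Differential games are a hard case, since both time and actions are continuous.

For games with one-sided payoff information, called **2p0s1** games, Ghimire et al. (2025) removed the dependence on the number of actions. Their Theorem 4.1 states that in the $K$-stage discretization, P1 needs at most $I$ action prototypes at each node and P2 at most $I+1$. Their Theorem 4.2 states that the resulting strategies become optimal in the differential game as $K\to\infty$. The trees still grow exponentially with $K$. We ask how large a tree is actually needed.

Our contributions are as follows.

- **Subexponential trees (Thm. 4.1).** Both players need only two prototypes, and only at a polynomially small fraction of the stages. The loss is $O(K^{-1/2})$, an order that no $K$-stage strategy can improve in general.
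- **The optimal exponent (Thm. 4.2).** For either player and every $D$, the exponent in Thm. 4.1 is best possible, even with two types and arbitrary continuous-time strategies.
- **The exact atomic bound (Thm. 4.3).** The discretized dual game is solved exactly with $I$ prototypes, and $I-1$ can fail.

| | Prototypes (P1, P2) | Branching stages | Leaves | Loss |
|---|---|---|---|---|
| Ghimire et al. (2025) | $I,\ I+1$ | $K$ | $I^K,\ (I+1)^K$ | $o(1)$ |
| Thm. 4.1 | $2,\ 2$ | $K^{1-\frac1{D+2}+o(1)}$ | $2^{K^{1-1/(D+2)+o(1)}}$ | $O(K^{-1/2})$ |

## 2 Related Work

**Games with one-sided information.** Belief splitting is due to Aumann and Maschler (1995), and the dual game to De Meyer (1996). Cardaliaguet (2007) proved that the differential game has a value; see also Oliu-Barton (2014). Cardaliaguet (2009) built near-optimal strategies by convexifying at every time step. Ghimire et al. (2024, 2025) developed this scheme into the atomic structure above, and the 2025 paper is the closest work to ours. A recent solver for linear-quadratic games (Ghimire et al., 2026) also works on the full $I$-ary tree. We know of no earlier subexponential bound for general games.

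**Control with a guide.** Following a privately simulated copy of the game by extremal aiming is the method of Krasovskii and Subbotin (1988). We combine it with conjugate potentials from online learning (Cesa-Bianchi and Lugosi, 2006) and successive refinement as in quantized control (Brockett and Liberzon, 2000). The new ingredient is a potential that lets the guide run many stages ahead.

**Convexity and martingales.** A minimum of finitely many convex functions is a difference of convex functions (Hartman, 1959). We need a quantitative version for nearly convex functions. We obtain it from a new martingale inequality, using the correspondence between such inequalities and special functions (Burkholder, 1984).

**Limited randomness.** Neyman and Okada (2000) studied repeated games played with bounded entropy. Mertens and Zamir (1977) studied the variation of belief martingales. Our lower bound connects these two quantities.

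## 3 Problem Statement

The state $x\in\mathbb R^{d_x}$ starts at $x_0$ and follows $\dot x=f(x,u,v)$ on $[0,T]$. P1 chooses $u\in\mathcal U$ and P2 chooses $v\in\mathcal V$. A type $i\in[I]$ is drawn from a prior $p_0$ and shown to P1 only. P1 minimizes, and P2 maximizes,
$$J=\mathbb E\Big[g_i(x(T))+\int_0^T l_i(x,u,v)\,dt\Big].$$
We use the assumptions of Ghimire et al. (2025), with $L\ge1$ a common bound on the data.

- **A1.** $\mathcal U\subset\mathbb R^{d_u}$ and $\mathcal V\subset\mathbb R^{d_v}$ are compact, with diameter at most $L$.
- **A2.** $f$ is $C^1$, bounded by $L$ and $L$-Lipschitz.
- **A3.** Each $g_i$ and $l_i$ is bounded by $L$ and $L$-Lipschitz.
- **A4.** (Isaacs' condition.) For all $x,\xi\in\mathbb R^{d_x}$ and $p\in\Delta(I)$, the function $\xi\cdot f+\sum_ip_il_i$ has a saddle point in $(u,v)$.
- **A5.** The data are common knowledge, and past controls are observed and remembered.

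**Strategies.** A pure strategy comes with a finite partition of $[0,T]$. It chooses the control on each interval as a measurable function of the opponent's earlier control. A random strategy also uses a private seed and, for P1, the type.

The *loss* of a strategy $\alpha$ of P1 is $\sup_\beta J(\alpha,\beta)-\inf_{\alpha'}\sup_\beta J(\alpha',\beta)$, and symmetrically for P2. Since the game has a value (Cardaliaguet, 2007; Ghimire et al., 2025), two strategies with loss at most $\varepsilon$ form a $2\varepsilon$-Nash equilibrium.

**Trees.** The *tree size* of a strategy is the least $N$ such that, against each pure strategy of the opponent, the player's control almost surely takes one of $N$ paths, counting all types together.

A *$K$-stage* strategy is constant on each of $K$ equal intervals. It is *binary with $\nu$ branching stages* if:

1. at the start of $\nu$ fixed stages the player chooses a bit, using anything it knows;
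2. every action is a deterministic, type-independent function of the bits so far and the opponent's earlier control.

Such a strategy has at most two prototypes at each branching node and one at every other node. Its tree size is at most $2^\nu$.

**Two parameters.** Let $l=(l_1,\dots,l_I)$, and let $r$ be the dimension of the span of the values of $l$. Always $r\le I$, and $r\le1$ for type-independent running costs.

The game has *coupling dimension at most $D$* if $\mathcal U=\mathcal U_0\times\mathcal U_1$ with $\mathcal U_0\subset\mathbb R^D$ and
$$(f,l)(x,(u_0,u_1),v)=F_0(x,u_0,v)+F_1(x,u_1),$$
or if the same holds with the players exchanged. This is no restriction, since $D=\min(d_u,d_v)$ always works. Control-affine games with additive control costs have $D=0$.

## 4 The Size of the Game Tree

**Few stages need to branch.** Our main result is the following.

**Theorem 4.1.** *Assume A1–A5 and coupling dimension at most $D$. There is $C=C(d_x,r,D,L,T)$ such that for every $K\ge2$, each player has a $K$-stage strategy with loss at most $C/\sqrt K$ that is binary with at most*
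$$K^{\frac{D+1}{D+2}}\,e^{C\sqrt{\log K}}$$
*branching stages. The guarantee holds even if the bits are shown to the opponent. In particular, loss $\varepsilon$ is attained with tree size at most $\exp\big(\varepsilon^{-\frac{2D+2}{D+2}-o(1)}\big)$.*

**Proof sketch.** Let $\varepsilon=K^{-1/2}$.

1. Cut $\mathcal U_0$ into about $s^{-D}$ cells of diameter $s$. By Isaacs' condition, the Hamiltonian $H$ is a concave function plus a minimum over cells of functions that are convex up to a slope error of order $s$.
2. A martingale inequality shows that $H$ is within $O(\varepsilon)$ of a difference $A-B$ of convex functions of size $M\approx s^{-D}+s^2/\varepsilon$. The best $s$ gives $M\approx\varepsilon^{-D/(D+2)}$.
3. The player runs a near-optimal strategy in a private guide game and follows the guide. Using $A$ and $B$ as regularizers, it can follow at a time lag $\varepsilon/M$ with total error $O(\varepsilon)$.
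4. The guide's position is therefore needed only about $M/\varepsilon$ times, at $O(\log K)$ bits each.

The full proof is in App. A.

**An example.** Take $\dot x=v$, $l_i=-uv$, $g_i=\min(|x|,1)$, $x_0=0$, $T=1$ and $\mathcal U=\mathcal V=[-1,1]$, so $D=1$. This is a classical prediction game (see Cesa-Bianchi and Lugosi, 2006). The feedback $u=x/\sqrt{x^2+\eta^2}$, with small $\eta$ and a fine grid, guarantees a cost arbitrarily close to $0$. Against independent random signs, every $K$-stage strategy of P1 pays $\mathbb E|x(1)|\ge c/\sqrt K$.

So for $D\ge1$, the order of the loss in Thm. 4.1 is optimal however many prototypes are allowed. In the worst case, the full $I$-ary tree needs $I^{\Omega(\varepsilon^{-2})}$ leaves for accuracy $\varepsilon$. For $D=1$, Thm. 4.1 needs $\exp(\varepsilon^{-4/3-o(1)})$.

**The exponent is optimal.** The next bound applies to all strategies.

**Theorem 4.2.** *For every $D\ge0$ there are $L,c>0$ with the following property. For either player and every small $\varepsilon>0$, there is a game satisfying A1–A5, with $T=1$, $I=2$, $r=1$, $d_x\le2$, $d_u,d_v\le D+2$ and coupling dimension at most $D$, in which every strategy of that player with loss at most $\varepsilon$ has tree size at least*
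$$2^{\,c\,\varepsilon^{-(2D+2)/(D+2)}}.$$

**Proof sketch.** We build a Hamiltonian that oscillates with amplitude about $\varepsilon$ and period $\rho\approx\varepsilon^{(D+1)/(D+2)}$. To stay at its minima, P1 needs a belief martingale of total variation about $1/\rho$. A bounded martingale with $N$ paths has expected variation $O(\sqrt{\log N})$. For P2, the difference between the continuation values of the two types replaces the belief. The full proof is in App. B.

**Exact solutions of the dual game.** Let $\tau=T/K$. Ghimire et al. (2025) compute P2's strategy by the following recursion. For $z\in\mathbb R^I$, set $V^*_\tau(T,x,z)=\max_i(z_i-g_i(x))$. Then $V^*_\tau(t,x,\cdot)$ is the convex hull of
$$W(z)=\min_v\max_u V^*_\tau\big(t+\tau,\ x+\tau f(x,u,v),\ z-\tau l(x,u,v)\big).$$
Each point used in the convex combination supplies one prototype.

**Theorem 4.3.** *Under A1–A3, this convex hull is attained at every $z$ by a combination of at most $I$ points. The number $I$ cannot be lowered.*

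**Proof sketch.** $W$ commutes with adding a constant to all coordinates of $z$, so one dimension is redundant. The full proof is in App. C.

**Remarks.**

1. Thm. 4.1 is structural. Its proof compresses a given near-optimal strategy, and it does not bound the time needed to find one.
2. For P1, some dependence on $r$ is necessary. Let $\mathcal U$ be the standard basis of $\mathbb R^I$, with $l_i=1-u_i$, $g_i=0$ and a uniform prior. Then tree size $N$ forces loss at least $1-N/I$.
3. Thm. 4.2 is a worst-case statement. The game depends on $\varepsilon$, while all parameters entering Thm. 4.1 stay fixed.

## 5 Conclusion

Near-equilibrium play in 2p0s1 games needs two prototypes at a vanishing fraction of the stages. For both players, the logarithm of the worst-case tree size is $\varepsilon^{-(2D+2)/(D+2)}$, up to a factor $e^{O(\sqrt{\log(1/\varepsilon)})}$. We leave open whether this factor can be removed, and how best to optimize directly over the sparse trees.

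# Appendix

## A Proof of Theorem 4.1

### A.1 Settings

Rescale time so that $T=1$. The letter $C$ denotes constants that depend only on the parameters in the theorem and may change between lines.

By John's ellipsoid theorem, the span of the values of $l$ has a Euclidean norm with $\|z\|_\infty\le|z|\le\sqrt r\,\|z\|_\infty$. Identify this span with $\mathbb R^r$. The original $i$th coordinate is then $z_i=\theta_i\cdot z$, where $|\theta_i|\le1$.

Put $n=d_x+r$ and $F=(f,l)\in\mathbb R^n$. The extended state $X=(x,z)$ solves $\dot X=F(x,u,v)$ with $X(0)=(x_0,0)$. Type $i$ pays $g_i(x(1))+z_i(1)$. Define
$$Z=\{\xi:|\xi|\le1\}\times\operatorname{conv}\{0,\theta_1,\dots,\theta_I\},\qquad \|X\|_+=\max_{\zeta\in Z}\zeta\cdot X=|x|+\max(0,z_1,\dots,z_I).$$
For every type, the cost of a terminal state $X$ exceeds that of $Y$ by at most $L\|X-Y\|_+$.

By A4, positive scaling and continuity, every $\zeta\in Z$ satisfies
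$$H(x,\zeta):=\min_u\max_v\zeta\cdot F(x,u,v)=\max_v\min_u\zeta\cdot F(x,u,v).$$
The function $H$ is $C$-Lipschitz. Fix Borel saddle actions $u^*(x,\zeta)$ and $v^*(x,\zeta)$. Let $\mathbb B\subset\mathbb R^n$ be the closed ball of radius $2$, whose interior contains $Z$, and let $\Lambda=L+2$.

### A.2 Preliminary lemmas

Call $G:\mathbb R^{d_x}\times\mathbb B\to\mathbb R$ *$s$-convex* if $|G|\le1$, if $G$ is $1$-Lipschitz in each argument, and if at each $(x,\zeta)$ there is a *slope* $\gamma$, with $|\gamma|\le1$, such that
$$G(x,\zeta')\ge G(x,\zeta)+\gamma\cdot(\zeta'-\zeta)-s|\zeta'-\zeta|\qquad\text{for all }\zeta'\in\mathbb B.$$

A *walk* is a process $\zeta_{k+1}=\zeta_k\pm\Delta_k$ in $\mathbb B$, with independent fair signs and a bounded stopping time, together with points $x_k$ satisfying $\sum_k|x_k-x_{k-1}|\le\Lambda$ on every path. Here $x_{-1}=x_0$, and $x_k,\Delta_k$ are functions of the signs before step $k$. We write $\mathbb E_k$ for conditioning on those signs. The *gain* of $G$ at step $k$ is
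$$\Gamma_k[G]=\tfrac12\big[G(x_k,\zeta_k+\Delta_k)+G(x_k,\zeta_k-\Delta_k)\big]-G(x_k,\zeta_k).$$

We use the weak-type inequality of Burkholder (1973): a finite real martingale that starts at $0$ and has differences $d_k$ satisfies
$$\mathbb P\Big(\sum d_k^2\ge\lambda^2\Big)\le\frac3\lambda\,\mathbb E\Big|\sum d_k\Big|.$$

The point of the next lemma is that $m$ and $s^2/\varepsilon$ add. Treating the $m$ functions separately would multiply them.

**Lemma A.1.** *Let $0<\varepsilon\le s\le1$ and $\varepsilon\le\frac12$, and let $G_1,\dots,G_m$ be $s$-convex. Every walk satisfies*
$$\mathbb E\sum_k\big(\max_j\Gamma_k[G_j]-\varepsilon\big)_+\le\Big(m+\frac{s^2}\varepsilon\Big)e^{C\sqrt{\log(1/\varepsilon)}}.$$

*Proof.* Give step $k$ the weight $w_k=|\Delta_k|^2+|x_k-x_{k-1}|$. Then $\mathbb E\sum_k w_k\le4+\Lambda$.

For an $s$-convex $G$ we have $-s|\Delta_k|\le\Gamma_k\le|\Delta_k|$, and telescoping gives $\mathbb E\sum_k\Gamma_k\le2+\Lambda$. Suppose $k_0\le k_1$ are stopping times and $[k_0,k_1)$ always has weight at most $\rho^2\le s^2$. Telescoping, and then using the slope at $(x_{k_0},\zeta_{k_0})$, gives
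$$\mathbb E_{k_0}\sum_{k_0\le k<k_1}\Gamma_k\ \ge\ \mathbb E_{k_0}G(x_{k_0},\zeta_{k_1})-G(x_{k_0},\zeta_{k_0})-2\rho^2\ \ge\ -3s\rho.\tag{1}$$

**Step 1: windows.** Set
$$q=e^{\sqrt{\log(1/\varepsilon)}}\ge2,\qquad \ell_*=\big\lceil\sqrt{\log(1/\varepsilon)}\,\big\rceil,\qquad \rho_\ell=sq^{-\ell},\qquad a_\ell=sq\rho_\ell.$$
Regard the whole walk as a window of level $-1$. For $\ell=0,\dots,\ell_*$, cut each window of level $\ell-1$ into *pieces* of level $\ell$, from left to right:

- If the next step has weight above $\rho_\ell^2$, it forms a *single*, which is not cut further.
- Otherwise, the longest available run of weight at most $\rho_\ell^2$ forms a *window*.

All endpoints are stopping times, since $w_k$ is known before the sign of step $k$.

Two consecutive pieces of the same parent weigh more than $\rho_\ell^2$. So a parent of weight $w$ has at most $1+2w/\rho_\ell^2$ pieces, which is at most $3q^2$ when $\ell\ge1$. Summing over levels shows that the expected number of pieces of level $\ell$ is at most $C/\rho_\ell^2$. Since $\rho_{\ell_*}\le\varepsilon$, every step with $|\Delta_k|>\varepsilon$ is a single at some level.

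Let step $k$ lie in a window of level $\ell$ that ends at $k_1$. Call it *good for $G_j$ at level $\ell$* if $\mathbb E_k\sum_{k\le i<k_1}\Gamma_i[G_j]\ge a_\ell$, and *bad* otherwise.

**Step 2: good steps.** Fix $j$. We define the *tail* of each piece of level $\ell$.

- The tail of a window runs from its first step that is good at all levels $0,\dots,\ell$ to the end of the window.
- The tail of a single is the step itself, provided it has positive gain and is good at all levels $0,\dots,\ell-1$.

If there is no such step, the tail is empty. Let $S_\ell$ and $S'_\ell$ be the expected total gains of $G_j$ on the tails of windows and of singles of level $\ell$. Then $S'_\ell\ge0$. Conditioning at the start of each tail gives
$$S_\ell\ge a_\ell\,\mathbb E\,\#\{\text{windows of level }\ell\text{ with nonempty tail}\}.\tag{2}$$

For $\ell\ge1$, the tail of each piece lies in the tail of its parent. The rest of the parent's tail consists of at most one interval per piece, with stopping times as endpoints. By (1), such an interval inside a window has conditional expected gain at least $-3s\rho_\ell$. A single has gain at least $-s|\Delta_k|\ge-sw_k/\rho_\ell$. Within one parent, these lower bounds sum to at least
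$$-9q^2s\rho_\ell-s\rho_{\ell-1}^2/\rho_\ell=-10a_{\ell-1}.$$
Only parents with nonempty tails contribute, so (2) yields $S_\ell+S'_\ell\le11S_{\ell-1}$.

The same argument on the whole walk gives
$$S_0+S_0'\le2+\Lambda+3s\rho_0\frac C{\rho_0^2}+\frac s{\rho_0}\,\mathbb E\sum_k w_k\le C.$$
Therefore
$$\sum_\ell S'_\ell\le C\,11^{\ell_*}.\tag{3}$$

**Step 3: bad steps.** Fix $\ell$ and write $\rho=\rho_\ell$ and $a=a_\ell$, so that $\rho^2\le s\rho\le a/2$. Let $j(k)$ be the first index maximizing $\Gamma_k[G_j]$. Consider a step $k$ that is bad for $G=G_{j(k)}$ at level $\ell$ and has gain $\Gamma_k>0$. Let its window end at $k_1$. Applying (1) to $[k+1,k_1)$ gives
$$\Gamma_k\le a+3s\rho\le3a.\tag{4}$$

Let $\gamma$ be the slope of $G$ at $(x_k,\zeta_k)$, and put
$$\hat G(y)=G(x_k,\zeta_k+y)-G(x_k,\zeta_k)-\gamma\cdot y\ \ge\ -s|y|.$$
Choose $\Delta\in\{\pm\Delta_k\}$ with $\hat G(\Delta)\ge\Gamma_k$. Let $\gamma+e$ be the slope at $\zeta_k+\Delta$. Then $|e|\le2$ and
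$$\hat G(y)\ge\Gamma_k+e\cdot(y-\Delta)-s|y-\Delta|.$$
Taking $y=0$ gives
$$\Gamma_k\le e\cdot\Delta+s|\Delta|.\tag{5}$$

Now take $y=\zeta_{k_1}-\zeta_k$. Badness and (1) give $\mathbb E_k\hat G(y)\le a+2\rho^2$. The two lower bounds on $\hat G$ therefore imply
$$\mathbb E_k\big(e\cdot(y-\Delta)\big)_+\le a+2\rho^2+2s\rho\le3a.$$
Condition on the event $\zeta_{k+1}=\zeta_k+\Delta$, which has probability $\frac12$. Then $e\cdot(y-\Delta)$ is the final value of a martingale starting at $0$, and its $L^1$ norm is at most $12a$. By Burkholder's inequality,
$$\sum_{k<i<k_1}(e\cdot\Delta_i)^2\le(72a)^2$$
holds with probability at least $\frac14$, given the signs before step $k$.

Set $Q_k=a^2\,\mathrm{Id}+\sum_{k\le i<k_1}\Delta_i\Delta_i^\top$. On the event just found, Cauchy–Schwarz gives $(e\cdot\Delta)^2\le Ca^2\,\Delta^\top Q_{k+1}^{-1}\Delta$. With (4) and (5), on that event,
$$\Gamma_k^2-2s^2|\Delta_k|^2\le Ca^2\min\big(1,\Delta^\top Q_{k+1}^{-1}\Delta\big).$$
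The left side is known before step $k$. We finish with the standard log-determinant argument (Cesa-Bianchi and Lugosi, 2006, Ch. 11). Since $\det Q_k/\det Q_{k+1}=1+\Delta^\top Q_{k+1}^{-1}\Delta$,
$$\Gamma_k^2\le2s^2|\Delta_k|^2+Ca^2\,\mathbb E_k\log\frac{\det Q_k}{\det Q_{k+1}}.$$
The logarithms are nonnegative and do not depend on $j$. Over one window they sum to at most $n\log(1+\rho^2/a^2)\le C\log(1/\varepsilon)$. There are at most $C/\rho^2$ windows in expectation. So the steps considered at this level satisfy
$$\mathbb E\sum\Gamma_k^2\le Cs^2q^2\log(1/\varepsilon).\tag{6}$$

**Step 4: summation.** Steps with $|\Delta_k|\le\varepsilon$ contribute nothing. Every other contributing step is counted in (3) for $j(k)$, or in (6) at some level. Since $(\Gamma-\varepsilon)_+\le\Gamma^2/\varepsilon$, the total is at most
$$Cm\,11^{\ell_*}+C(\ell_*+1)\,q^2\log(1/\varepsilon)\,s^2/\varepsilon.$$
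This has the stated form. ∎

**Lemma A.2.** *For $0<\varepsilon\le\frac12$, let $M=\varepsilon^{-D/(D+2)}e^{C\sqrt{\log(1/\varepsilon)}}$ with $C$ large enough. There are continuous convex functions $A(t,x,\cdot)$ and $B(t,x,\cdot)$ on $Z$, for $t\in[0,1]$ and $x\in\mathbb R^{d_x}$, such that:*

1. *$|A|,|B|\le M$ and $|A-B-H|\le C\varepsilon$;*
2. *if $|x'-x|\le\Lambda(t'-t)$, then $A(t,x,\cdot)\le A(t',x',\cdot)$ and $B(t,x,\cdot)\le B(t',x',\cdot)$.*

*Proof.* We may assume that P1's action is the one that splits. Otherwise, apply the argument to $-F$ with the players exchanged, and swap $A$ and $B$. Normalize $F_1$ to vanish at one fixed $u_1$. Then $F_0$ and $F_1$ take values in $\mathbb R^n$ and are $C$-bounded and $C$-Lipschitz.

Let $s=\varepsilon^{1/(D+2)}$. Cover $\mathcal U_0$ by $m\le Cs^{-D}$ nonempty compact subsets $U_j$ of diameter at most $s$. For $\zeta\in\mathbb B$ define
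$$G_j(x,\zeta)=\max_v\min_{u_0\in U_j}\zeta\cdot F_0(x,u_0,v),\qquad \hat H=\min_jG_j+\min_{u_1}\zeta\cdot F_1(x,u_1).$$
The function $\hat H$ lies between the max-min and the min-max of $\zeta\cdot F$. Hence $\hat H=H$ on $Z$.

If $v$ attains $G_j(x,\zeta)$ and $u_0\in U_j$, then
$$G_j(x,\zeta')\ge G_j(x,\zeta)+F_0(x,u_0,v)\cdot(\zeta'-\zeta)-Cs|\zeta'-\zeta|.$$
So $G_j/C_0$ is $s$-convex for a suitable constant $C_0$. A concave function has nonpositive gain. The gain of a minimum is at most that of a function attaining it at the midpoint. Thus $\Gamma_k[\hat H]\le\max_j\Gamma_k[G_j]$.

Define
$$A_0(t,x,\zeta)=-\sup\ \mathbb E\sum_k\big((\Gamma_k[\hat H])_+-C_0\varepsilon\big),\qquad B_0=A_0-\hat H.$$
The supremum is over walks from $\zeta$, including the empty walk, whose points satisfy $|x_0-x|+\sum_k|x_k-x_{k-1}|\le\Lambda(1-t)$. Since $m+s^2/\varepsilon\le C\varepsilon^{-D/(D+2)}$, Lemma A.1 bounds $|A_0|$ by a quantity of the form $M$.

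If $|x'-x|\le\Lambda(t'-t)$, every walk allowed for $(t',x')$ is allowed for $(t,x)$. So $A_0+Ct$ and $B_0+Ct$ have property 2.

Take one step $\pm\Delta$ at the point $x$ and continue with nearly optimal walks. This shows $\Gamma[A_0]\ge(\Gamma[\hat H])_+-C_0\varepsilon$ for that step. Hence all gains of $A_0(t,x,\cdot)$ and $B_0(t,x,\cdot)$ are at least $-C_0\varepsilon$.

A bounded function with this property is within $C\varepsilon$ of its convex hull (Hyers and Ulam, 1952; Ng and Nikodem, 1993). To see this, let $d$ be the supremum of its excess over the chord on a segment. Each point of the segment is the midpoint of an endpoint and another point of the segment, so $d\le d/2+C_0\varepsilon$. Iterating and applying Carathéodory's theorem gives the bound $2(n+1)C_0\varepsilon$.

Let $A$ and $B$ be the convex hulls on $\mathbb B$ of $A_0+Ct$ and $B_0+Ct$. Convex hulls preserve order, and are continuous in the interior of $\mathbb B$. ∎

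### A.3 Proof of Theorem 4.1

We treat P1 first. Let $\varepsilon=K^{-1/2}$ and $\tau=\varepsilon^2$, and take $M$ from Lemma A.2. Group the stages into blocks of $b=\lceil1/(\varepsilon M)\rceil$ stages, each of duration $\sigma=b\tau$. The last block may be shorter.

We may assume $K$ is large, since otherwise a constant control proves the theorem after increasing $C$. Then $\sigma\le\sigma M\le2\varepsilon$, and $b$ exceeds any fixed multiple of $\log K$.

Fix a strategy $\alpha$ with loss at most $\varepsilon$. P1 runs $\alpha$, with its true type, in a private guide game against a fictitious P2. Write $Y$ for the extended state of the guide, $y$ for its first $d_x$ coordinates, and $X$ for the real extended state.

**Potentials.** Consider a block that starts at time $t$. Round the real state $x(t)$ to a point $\bar x$ of a fixed lattice, with $|\bar x-x(t)|\le\sigma$. Only finitely many such points occur, so all maps below are Borel. Freeze $A$ and $B$ at $(t,\bar x)$. For $0\le i\le b$ put
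$$\psi_i(\zeta)=\frac\varepsilon2|\zeta|^2+\tau\big[(b-i)A(\zeta)+iB(\zeta)\big],\qquad \phi_i(w)=\max_{\zeta\in Z}\big[\zeta\cdot w-\psi_i(\zeta)\big].$$
Each $\psi_i$ is $\varepsilon$-strongly convex. So the maximizer $\zeta_i(w)$ is unique and $(1/\varepsilon)$-Lipschitz in $w$. Also,
$$\big|\phi_0(w)-\|w\|_+\big|\le3\varepsilon.\tag{7}$$

Suppose that $|i-i'|=1$, $|P|\le C$, $\tilde\zeta=\zeta_i(\tilde w)$ and $\tilde\zeta\cdot P\le(i-i')H(\bar x,\tilde\zeta)+\eta$. We claim that
$$\phi_{i'}(w+\tau P)\le\phi_i(w)+\tau\eta+C\tau\big(\varepsilon+|w-\tilde w|/\varepsilon\big).\tag{8}$$
Indeed, $\psi_{i'}=\psi_i+\tau(i-i')(A-B)$, so every $\zeta\in Z$ satisfies
$$\zeta\cdot(w+\tau P)-\psi_{i'}(\zeta)\le\phi_i(w)-\frac\varepsilon2|\zeta-\zeta_i(w)|^2+\tau\big(\eta+C\varepsilon+C|\zeta-\tilde\zeta|\big).$$
Use $|\zeta-\tilde\zeta|\le|\zeta-\zeta_i(w)|+|w-\tilde w|/\varepsilon$ and maximize over $|\zeta-\zeta_i(w)|$. Since $\tau^2/\varepsilon=\tau\varepsilon$, this gives (8).

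**Advancing the guide.** Let the block have $b'\le b$ stages and end at $t'$. At time $t$, P1 simulates the whole block of the guide. At guide stage $i=0,\dots,b'-1$, the fictitious P2 plays
$$v^*\big(\bar x,\ \zeta_i(X(t)-Y(t+i\tau))\big).$$
Apply (8) with $i'=i+1$, $\tilde w=w$, and $-P$ the guide's average velocity during the stage. The hypothesis holds with $\eta=C(|x(t)-y(t)|+\sigma)$. Summing over the block gives
$$\phi_{b'}(X(t)-Y(t'))\le\phi_0(X(t)-Y(t))+C\sigma\big(|x(t)-y(t)|+\varepsilon\big).\tag{9}$$

**The bits.** Inductively, the earlier bits determine $Y(t)$ to within $\tau$. They therefore determine a cube of side $C\sigma$ that contains $Y(t')$.

At each of the first $\lceil C\log K\rceil$ stages of the block, as long as the game lasts, P1 halves the current box, cycling through the coordinates. Its bit names a half that contains $Y(t')$. Let $\hat Y_i$ be the center of the box at stage $i$ of the block. With the constant in the number of bits large enough, a full block ends with error at most $\tau$, and
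$$|\hat Y_i-Y(t')|\le C\sigma2^{-i/n}+\tau,\qquad\text{so}\qquad\sum_i|\hat Y_i-Y(t')|\le C\sigma.$$

**Real play.** At real stage $i=0,\dots,b'-1$, P1 plays
$$u^*\big(\bar x,\ \zeta_{b'-i}(X(t+i\tau)-\hat Y_i)\big).$$
This action depends only on the bits and on earlier real controls. Apply (8) with the index decreasing from $b'-i$ to $b'-i-1$. Here $w=X(t+i\tau)-Y(t')$, $P$ is the real average velocity, and $\eta=C\sigma$. Summing and using $\tau/\varepsilon=\varepsilon$ gives
$$\phi_0(X(t')-Y(t'))\le\phi_{b'}(X(t)-Y(t'))+C\sigma\varepsilon.\tag{10}$$

**Tracking error.** Between consecutive blocks, $\bar x$ moves by at most $\Lambda\sigma$. By Lemma A.2, passing to the next block can only increase $\psi_0$, and so can only decrease $\phi_0$.

Let $\Phi=\phi_0(X-Y)+4\varepsilon$. By (7), $\Phi\ge|x-y|+\varepsilon$, and initially $\Phi\le7\varepsilon$. By (9) and (10), each block multiplies $\Phi$ by at most $1+C\sigma$. There are at most $2/\sigma$ blocks. Hence on every play,
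$$\|X(1)-Y(1)\|_+\le C\varepsilon.\tag{11}$$

**Loss.** Fix any pure strategy $\beta$ of the real P2, which may also observe the bits. The guide's past controls determine the bits of earlier blocks. Together with $\beta$, these determine $X(t)$ and hence the next fictitious action.

The fictitious P2 therefore follows a pure strategy $\beta'$ of the original game, which uses neither the type nor P1's seed. By (11), the expected real cost is at most $J(\alpha,\beta')+C\varepsilon$. So the new strategy has loss at most $C\varepsilon$.

**Branching stages.** Their number is at most
$$\frac{C\log K}\sigma\le\frac{CM\log K}\varepsilon\le K^{\frac{D+1}{D+2}}e^{C\sqrt{\log K}}.$$

**The uninformed player.** Exchange the players, replace $(H,A,B)$ by $(-H,B,A)$, and replace $X-Y$ by $Y-X$. The same construction gives $\|Y(1)-X(1)\|_+\le C\varepsilon$. Each pure strategy of each type of the real P1 induces a pure strategy of the fictitious P1, and the loss bound follows as before. ∎

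## B Proof of Theorem 4.2

### B.1 Settings

Let $1/s$ be a large integer. Set
$$m=s^{-D},\qquad\rho=s/m=s^{D+1},\qquad\delta=s\rho=s^{D+2},\qquad R=300,\qquad h=R^2\delta.$$
We first describe scalar dynamics controlled by a *minimizer* and a *maximizer*.

For $j=0,\dots,m-1$, let $G_j$ be the piecewise linear interpolant of $y^2/2$ at the nodes $j\rho+s\mathbb Z$. It is convex, and
$$G_j(y)=\tfrac12y^2+\tfrac12d(s-d),\qquad d=\operatorname{dist}(y,\ j\rho+s\mathbb Z).$$
For integers $i$ with $|i\rho|\le2$, write $G_j(y)=yf_0(j,i)+l_0(j,i)$ on $[i\rho,(i+1)\rho]$. The minimizer chooses $j$ and $u_1\in[-2,2]$, and the maximizer chooses $i$. Put
$$\dot x=f=f_0(j,i)-u_1,\qquad x(0)=0,\qquad l=l_0(j,i)+\tfrac12u_1^2.$$
Then $|f|\le5$, so $|x|\le5$ on $[0,1]$.

**Regularity.** Represent $j$ by the $j$th point $u^j$ of $\{0,s,\dots,1-s\}^D$. Represent $i$ by $(i\rho,u^{i\bmod m})\in\mathbb R^{D+1}$. Both sets are $s$-separated. Moreover, $f_0=i\rho+O(s)$ and $l_0=-(i\rho)^2/2+O(s)$.

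A function of size $O(s)$ on an $s$-separated set extends, by disjoint bumps, to a $C^1$ function with gradient $O(1)$. So the bounds in A1–A3 hold uniformly in $s$, and the coupling dimension is at most $D$. Terminal costs below are truncated outside the reachable set.

**Isaacs' condition.** Given $y\in\mathbb R$, choose an interval $[i\rho,(i+1)\rho]$ nearest to $y$. By convexity, this $i$ maximizes $yf+l$ against every action of the minimizer. So a saddle point exists.

The formula for $G_j$ also gives two guarantees. For $|y|\le2$, this choice of $i$ ensures
$$yf+l\ge\tfrac s4\operatorname{dist}(y,\rho\mathbb Z).\tag{12}$$
For $y\in\rho\mathbb Z\cap[-2,2]$, the choice $j\equiv y/\rho\pmod m$ and $u_1=y$ ensures
$$(y+e)f+l\le\tfrac12e^2+\tfrac s2|e|\qquad\text{for all }e\in\mathbb R.\tag{13}$$

Finally, let $\varphi(x)=\max_{|b|\le1}(bx-hb^2/2)$. Then $\varphi(0)=0$, $|\varphi'|\le1$, and $\varphi'$ is $(1/h)$-Lipschitz. For $\mu\in[-1,1]$ write
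$$\Pi(\mu)=\mu\,x(1)+\varphi(x(1))+\int_0^1l\,dt.$$

### B.2 Preliminary lemmas

**Lemma B.1.** *The minimizer can choose its controls, together with a martingale $\mu_t\in[-1,1]$ that starts at $0$ and is constant after time $1-1/R$, so that $\mathbb E\,\Pi(\mu_1)\le\delta/100$ against every opponent.*

*Proof.* Use equal blocks of duration $\sigma\in[R\rho^2,2R\rho^2]$. At the start $t$ of a block, let $b=\varphi'(x)$. If $|\mu|\le\frac12$ and $t\le1-1/R$, round $\mu$ randomly to one of its two neighbors in $\rho\mathbb Z-b$, preserving its mean. Otherwise leave $\mu$ unchanged.

Let $y\in\rho\mathbb Z$ be nearest to $\mu+b$, and play the action in (13) throughout the block. The mismatch $e_0=\mu+b-y$ is zero after rounding, and always $|e_0|\le\rho/2$.

Let $\bar f,\bar l$ be the block averages, and let $\lambda=2\sigma/h\le\frac14$. Over the block, $\mu x+\varphi(x)+\int l$ increases by at most
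$$\sigma\big[(\mu+b)\bar f+\bar l+\tfrac\lambda4\bar f^2\big].$$
By (13) with $e=e_0+\lambda\bar f$, the bracket is at most
$$-\tfrac\lambda2\bar f^2+\tfrac{s\lambda}2|\bar f|+e_0^2+\tfrac s2|e_0|\ \le\ \tfrac{\lambda s^2}8+\delta\mathbf 1_{e_0\ne0}\ \le\ \tfrac\delta R+\delta\mathbf 1_{e_0\ne0}.$$

Rounding does not change $\mathbb E[\mu x]$. Also $\mathbb E\mu_1^2\le\rho^2/(4\sigma)\le1/(4R)$, so $|\mu|$ exceeds $\frac12$ with probability at most $1/R$. The blocks that start after $1-1/R$ have total length at most $1/R$. The expected total is therefore at most $3\delta/R$. ∎

Fix a uniform time grid of mesh at most $h\rho/5$. A *grid reply* is a pure strategy of the maximizer that is constant on each grid interval and depends on the earlier play. Against a strategy of finite tree size, only finitely many grid histories can have positive probability, because the maximizer has finitely many actions.

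**Lemma B.2.** *There is an absolute constant $c>0$ such that the following holds for small $s$. Let the minimizer use a strategy of tree size $N\le2^{c/\rho^2}$. Let $\mu_k\in[-1,1]$ be any function of the history at the $k$th grid time. Then some grid reply gives*
$$\mathbb E\,\Pi(\mu_{\rm end})\ge\frac\delta{20}-6\mathcal D,\qquad\text{where }\mathcal D=\mathbb E\sum_k\big|\mathbb E_k(\mu_{k+1}-\mu_k)\big|.$$
*Here $\mathbb E_k$ conditions on the history, under that reply.*

*Proof.* Put
$$\Psi(t,x,b)=bx-\tfrac h2b^2+\tfrac\delta{16}(1-t)(1-b^2).$$
The maximizer keeps a number $b$. It resets $b$ at time $0$, and at each grid time at which $\mu_k$ differs by more than $\rho/4$ from its value at the last reset. At a reset it maximizes $\Psi$ over
$$\{-1,1\}\cup\{b\in[-1,1]:\ \mu_k+b\in\rho(\mathbb Z+\tfrac12)\}.$$
On the $k$th interval it plays the action in (12) for $y=\mu_k+b$.

Between resets, either $|b|=1$ or $\operatorname{dist}(y,\rho\mathbb Z)\ge\rho/4$. In both cases $yf+l\ge\frac\delta{16}(1-b^2)$. So $\Psi+\int(l+\mu f)$ does not decrease between resets.

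The function $\Psi$ is a concave quadratic in $b$, with second derivative at least $-2h$. Its maximizer on $[-1,1]$ is either an endpoint or a critical point within $\rho$ of an allowed value. So a reset achieves at least $\max_b\Psi-h\rho^2$.

Let $\mathcal T=\sum_k|\mu_{k+1}-\mu_k|$. There are at most $1+4\mathcal T/\rho$ resets. Since $\max_b\Psi(0,0,b)=\delta/16$ and $\Psi(1,x,b)\le\varphi(x)$,
$$\varphi(x(1))+\int_0^1l\,dt+\sum_k\mu_k(x_{k+1}-x_k)\ge\frac\delta{16}-h\rho^2-4h\rho\,\mathcal T.$$
Sum by parts, using $|x_k|\le5$ and $|x_{k+1}-x_k|\le h\rho$. This gives
$$\mathbb E\,\Pi(\mu_{\rm end})\ge\frac\delta{16}-h\rho^2-5h\rho\,\mathbb E\mathcal T-5\mathcal D.\tag{14}$$

It remains to bound $\mathbb E\mathcal T$. Let $d_k=\mu_{k+1}-\mathbb E_k\mu_{k+1}$. Telescoping $\mu_k^2$ gives $\mathbb E\sum d_k^2\le1+2\mathcal D$. Let $\pi_k$ be the smaller of the conditional probabilities of $d_k>0$ and $d_k\le0$. Since $d_k$ is centered,
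$$\mathbb E_k|d_k|\le2\sqrt{\pi_k\,\mathbb E_kd_k^2}.$$
The next segment of the history has conditional entropy at least $2\pi_k$ bits. The whole history takes at most $N$ values, so the chain rule gives $\mathbb E\sum2\pi_k\le\log_2N$. By Cauchy–Schwarz,
$$\mathbb E\mathcal T\le\mathcal D+(1+\mathcal D)\sqrt{2\log_2N}.$$

Choose $c$ with $5R^2\sqrt{2c}\le1/100$. For small $s$ we get $5h\rho\,\mathbb E\mathcal T\le\delta/100+\mathcal D$ and $h\rho^2\le\delta/400$. Substituting into (14) proves the lemma. ∎

### B.3 Proof of Theorem 4.2

In both games the type is $\theta=\pm1$, with the uniform prior. We show that tree size at most $2^{c/\rho^2}$ forces loss at least $\delta/25$.

**The informed player.** Let P1 be the minimizer, with cost $\Pi(\theta)$. P1 implements Lemma B.1 by the usual splitting: type $\theta$ multiplies the probability of a move $\mu\to\mu'$ by $(1+\theta\mu')/(1+\theta\mu)$. The process then has the law in the lemma, and $\mu$ is the conditional mean of $\theta$. So P1 can guarantee $\delta/100$.

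For a strategy with tree size at most $2^{c/\rho^2}$, let $\mu_k$ be the posterior mean of $\theta$. It is a function of the history and has $\mathcal D=0$. By Lemma B.2, P2 can obtain $\delta/20$. The loss is at least $\delta/20-\delta/100=\delta/25$.

**The uninformed player.** Let P2 be the minimizer. Give it one more state $\omega$, with $\omega(0)=0$ and control $\dot\omega\in[-R,R]$. Let $\bar\omega$ be $\omega(1)$ clipped to $[-1,1]$. Type $\theta$ of P1 is the maximizer, with cost $-c_\theta$, where
$$c_\theta=\Pi(\bar\omega)+6\theta\bar\omega.$$
The new control enters additively, so A1–A5 and the coupling bound still hold.

P2 can follow Lemma B.1 and steer $\omega$ to $\mu_1$ during $[1-1/R,1]$. Then $\mathbb E\bar\omega=0$ against either type, so P2 guarantees $\mathbb Ec_\theta\le\delta/100$.

Now fix a strategy of P2 with tree size at most $2^{c/\rho^2}$. Let $Z_k^\theta$ be the largest conditional expectation of $c_\theta$ that P1 can obtain by a grid reply from the history at time $k$. Under every grid reply, both $Z^+$ and $Z^-$ are supermartingales. Put
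$$\mu_k=\tfrac1{12}(Z_k^+-Z_k^-),\qquad S_k=\tfrac12(Z_k^++Z_k^-).$$
Since $|c_+-c_-|\le12$, we have $|\mu_k|\le1$. At the end, $\mu_{\rm end}=\bar\omega$ and $S_{\rm end}=\Pi(\mu_{\rm end})$. The supermartingale property gives
$$6\,|\mathbb E_k(\mu_{k+1}-\mu_k)|\le S_k-\mathbb E_kS_{k+1}.$$
Summing under the reply from Lemma B.2 yields
$$S_0\ge\mathbb E\,\Pi(\mu_{\rm end})+6\mathcal D\ge\delta/20.$$
P1 obtains $S_0$ when each type uses its best grid reply. So P2's loss is at least $\delta/25$.

**Choice of $s$.** Given small $\varepsilon$, take the largest integer $1/s$ with $\delta/25>\varepsilon$. Then $\delta=O(\varepsilon)$, and $\rho^{-2}=\delta^{-(2D+2)/(D+2)}$. This proves the theorem. ∎

## C Proof of Theorem 4.3

Let $\mathbf 1=(1,\dots,1)$ and $L_t=L(1+T-t)$. We prove the claim by backward induction, together with two properties of $V_\tau^*(t,\cdot,\cdot)$.

1. It is Lipschitz and nondecreasing in $z$, and adding $c\mathbf 1$ to $z$ adds $c$ to its value.
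2. For each $x$, its sublevel set $\{z:V^*_\tau\le0\}$ equals $\Sigma-\mathbb R^I_+$ for some compact $\Sigma\subset[-L_t,L_t]^I$.

Both hold at $T$, with $\Sigma=\{(g_1(x),\dots,g_I(x))\}$.

Suppose they hold at $t+\tau$. Then $W$ has property 1. If $W(z)\le0$, then $z\le L_t\mathbf 1$. Raising every coordinate of $z$ that is below $-L_t$ to $-L_t$ keeps $W\le0$, by property 2 at $t+\tau$ and $|l_i|\le L$. Hence
$$\{W\le0\}=\Sigma'-\mathbb R^I_+,\qquad\Sigma'=\{W\le0\}\cap[-L_t,L_t]^I,$$
and $\Sigma'$ is compact.

Given $z$, let $c^*$ be the least $c$ with $z-c\mathbf 1\in\operatorname{conv}\Sigma'-\mathbb R^I_+$. For any convex combination $z=\sum\lambda^kz^k$, the points $z^k-W(z^k)\mathbf 1$ lie in $\{W\le0\}$. Therefore $\sum\lambda^kW(z^k)\ge c^*$.

Conversely, $z-c^*\mathbf 1\le y$ for some $y\in\operatorname{conv}\Sigma'$. Moving $y$ along $\mathbf 1$, we may take it on the boundary. Carathéodory's theorem in a supporting hyperplane gives $y=\sum_{k=1}^I\lambda^ky^k$ with $y^k\in\Sigma'$. The points $z^k=y^k+z-y$ average to $z$. They satisfy $z^k\le y^k+c^*\mathbf 1$, so $W(z^k)\le c^*$.

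Thus the convex hull equals $c^*$ and is attained with $I$ points. Property 2 holds with $\Sigma=\operatorname{conv}\Sigma'$, and taking the convex hull preserves property 1. This completes the induction.

For sharpness, take $T=K=1$, $x_0=0$, $f=v$ and $l=0$. Let $\mathcal V$ be the standard basis of $\mathbb R^I$, and let $g_i(x)=x_i$ on the reachable set. The formula above gives $V_\tau^*(0,0,0)=-1/I$. With fewer than $I$ prototypes, the $i$th basis vector is unused for some $i$. Then $\sum\lambda^kW(z^k)\ge\sum\lambda^kz_i^k=0$, which is not optimal. ∎
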